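# DIMENSION-FREE CALIBRATION OF SCALE-INVARIANT DETECTORS WITH ROBUST SCATTER ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how to set a detection threshold from $n$ samples of zero-mean complex elliptical noise of dimension $N$, with unknown scatter matrix and textures. We consider the robust shrinkage estimator of scatter, for an explicit range of the shrinkage parameter, and remove its identity term. We show that the resulting matrix reproduces the probability $\alpha$ of any fixed scale-invariant event with a relative error of order $\min\{N,\log(e/\alpha)\}/\sqrt n$, whenever this quantity is small. The bound is non-asymptotic and optimal in the worst case. It holds for every $N\ge2$, every positive definite scatter matrix and every shape of event. Hence any scale-invariant statistic with a continuous distribution, built independently of the samples, can be calibrated from order $\log^2(e/\alpha)$ samples instead of $1/\alpha$. We apply this to the robust detector that scans a set of steering vectors. When that set has moderate complexity and $N$ is at least proportional to $n$, we also control its average false alarm probability, in a narrower range of $\alpha$, without setting samples aside.

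## 1. INTRODUCTION

Setting the threshold of a detector is a basic task of statistical signal processing. It is delicate in radar, where false alarm probabilities $\alpha$ as low as $10^{-6}$ are required from a limited number of noise-only snapshots $x_1,\dots,x_n\in\mathbb C^N$. The simplest method counts threshold crossings among the snapshots. It applies to any detector [1], but needs $n$ of order at least $1/\alpha$. The alternative is to estimate the noise covariance and compute the threshold in the fitted model. When $N$ is comparable to $n$, there is little apparent reason to trust the outcome. The sample covariance matrix is inconsistent, and for $N>n$ the fitted law is singular with respect to the true one.

Impulsive clutter adds a second difficulty, since each snapshot carries its own unknown power, or texture [2]. The usual remedy is Tyler's estimator [3, 4] or its shrinkage version [5, 6], defined by

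$$\hat C=(1-\rho)\frac Nn\sum_{i=1}^n\frac{x_ix_i^*}{x_i^*\hat C^{-1}x_i}+\rho I_N. \tag{1}$$

For $N$ and $n$ growing proportionally, Couillet and McKay [7] showed that $\hat C$ is close in norm to a loaded sample covariance matrix. Kammoun, Couillet and Pascal [8, 9] found that the remaining error averages out in bilinear forms. They deduced the limiting false alarm probability of the generalized likelihood ratio test (GLRT), along with a consistent estimate of it. Detection probabilities and other shrinkage rules were treated in [10, 11, 12].

These analyses concern one steering vector, a fixed level and a scatter matrix of bounded norm. A receiver, however, scans many directions and works far in the tail. For off-grid scanning, false alarm formulas are available when the covariance is known [13]. The multiplier bootstrap [14] handles unknown covariance, but for maxima of a controlled number of linear forms and under moment assumptions.

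In this paper we show that one rule serves all scale-invariant detectors: compute the threshold as if the noise were Gaussian with covariance

$$\hat\Sigma\triangleq\hat C-\rho I_N .$$

This matrix may have rank far below $N$. Nevertheless, for suitable $\rho$, it gives each fixed scale-invariant event of probability $\alpha$ its correct probability, up to a relative error of order $\min\{N,\log(e/\alpha)\}/\sqrt n$ when this is small (Theorem 2). No assumption is made on the spectrum of the scatter matrix. The same order of error is unavoidable for a single normalized matched filter in Gaussian noise with one unknown parameter (Proposition 1). The detector must be independent of the $n$ calibration samples. For the scanning GLRT we remove this requirement under a complexity condition, when $N$ is at least proportional to $n$ (Theorem 3).

Several earlier ideas enter the proofs. With known textures, the estimate is the classical unbiased estimator of a Gaussian probability [15], and is related to rotation tests [16]. Its accuracy is then essentially the subspace sampling theorem of Klartag and Regev [17], whose argument we adapt in Section 2.1. The new work concerns unknown textures. Concentration of Tyler's weights is known [7, 18, 19], with constants that depend on the scatter matrix in the shrinkage case. Replacing the weights by explicit random approximations is the idea of [8, 9]. We carry out this replacement uniformly over all scatter matrices, and prove that the weight errors average out on arbitrary rare events.

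## 2. MAIN RESULTS

Let $N\ge2$ and

$$x_i=\sqrt{\tau_i}\,z_i,\qquad i=1,\dots,n, \tag{2}$$

where the $z_i$ are independent $\mathcal{CN}(0,C)$ vectors and $C\succ0$. The textures $\tau_i>0$ are arbitrary and may depend on the $z_i$, so that (2) covers the complex elliptical laws with no atom at zero. Write $Z=[z_1,\dots,z_n]$, $S=ZZ^*$ and

$$\kappa\triangleq(1-\rho)N/n .$$

For $0\le\rho<1$ and $\kappa<1$, equation (1) almost surely has a unique positive definite solution, up to scale if $\rho=0$ [4, 5, 6]. It does not depend on the textures.

Fix $\kappa_0\in(0,1/2]$. We call $\rho\in[0,1)$ *admissible* if $\kappa\le1-\kappa_0$ and either $\kappa\ge\kappa_0$ or $\rho=0$. The choice $\rho=\max\{0,1-n/(2N)\}$ is always admissible.

A *cone* is a Borel set of nonzero vectors that is stable under multiplication by nonzero complex numbers. For a nonzero $\Sigma\succeq0$, let $\pi_\Sigma(\mathcal A)$ be the probability of the cone $\mathcal A$ under $\mathcal{CN}(0,\Sigma)$. It does not depend on the scale of $\Sigma$. A vector following (2) falls in $\mathcal A$ with probability $\pi_C(\mathcal A)$.

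*Notation.* The letter $K$ denotes constants that depend only on $\kappa_0$ and may change between occurrences. A hypothesis such as $L\le\sqrt n/K$, with $L\ge1$, is meant for $K$ large enough, and so makes $n$ large. We write $O(\epsilon)$ for a scalar or vector of Euclidean norm at most $K\epsilon$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ are the spectral or Euclidean, Frobenius and $\ell^q$ norms. The vector of diagonal entries of $M$ is $\operatorname{dg}M$, and $\sigma$ is the uniform probability on the unit sphere.

We use two consequences of the logarithmic Sobolev inequality for a Haar unitary matrix $U$ of size $d$ [20, Ch. 5], [21]. If $F(U)$ is real and $\beta$-Lipschitz for the Frobenius norm, then

$$\mathbb E\,e^{t(F-\mathbb EF)}\le e^{K\beta^2t^2/d},\qquad t\in\mathbb R. \tag{3}$$

The same holds on the unit sphere of $\mathbb C^d$. If $F$ is smooth and $q\ge2$, then

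$$\|F-\mathbb EF\|_{L^q}\le K\sqrt{q/d}\;\big\|\,\|\nabla F\|_F\big\|_{L^q}. \tag{4}$$

Finally, for $u$ uniform on the sphere of $\mathbb C^d$, $d\ge2$, with first coordinate $u(1)$,

$$\mathbb E[u^*Au\;u^*Bu]=\frac{\operatorname{tr}A\operatorname{tr}B+\operatorname{tr}AB}{d(d+1)},\qquad \mathbb E\big|d|u(1)|^2-1\big|=2\Big(1-\frac1d\Big)^d\le\frac2e. \tag{5}$$

The second identity follows from $P(|u(1)|^2>t)=(1-t)^{d-1}$.

### 2.1. Result for known textures

Suppose first that $S$ is available. A vector drawn from $\mathcal{CN}(0,S)$ can be written $Zg$, with $g$ standard Gaussian in $\mathbb C^n$. Discarding one observation restricts $g$ to a hyperplane, and by unitary invariance this hyperplane may be taken at random. Klartag and Regev [17] showed that a random hyperplane nearly preserves the measure of a subset of the sphere, even a very small one. We need a complex version of their result, and we follow their proof.

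**Lemma 1.** *Let $j,L\ge1$ and let $\mathcal B$ be a cone of $\mathbb C^{j+1}$ with $\sigma(\mathcal B)\ge e^{1-L}$. For a uniform unit vector $v$, let $\sigma_v$ be the uniform probability on the unit sphere of $v^\perp$, and put $\xi=\sigma_v(\mathcal B)/\sigma(\mathcal B)-1$. Then $\mathbb E\xi=0$ and*

$$P(|\xi|>t)\le2\exp\big(1-jt/(100L)\big),\qquad 0<t\le1 .$$

*Proof.* The mean vanishes by invariance. Phase-invariant functions in $L^2(\sigma)$ decompose along the spaces $\mathcal H_l$ of harmonic polynomials of bidegree $(l,l)$. The zonal function of $\mathcal H_l$ is the Jacobi polynomial $P_l^{(j-1,0)}(2|v(1)|^2-1)$ [22]. Averaging over $\sigma_v$ therefore acts on $\mathcal H_l$ as multiplication by

$$\mu_l=\frac{P_l^{(j-1,0)}(-1)}{P_l^{(j-1,0)}(1)}=(-1)^l\binom{j+l-1}{l}^{-1}.$$

The sequence $|\mu_l|$ is nonincreasing, and $|\mu_l|\le(l/j)^l$.

A real $f\in\mathcal H_l$ lies in the Gaussian chaos of order $2l$. Gaussian hypercontractivity [23, Ch. 5] gives $\|f\|_{L^q}\le(q-1)^l\|f\|_{L^2}$ for $q\ge2$. Factoring out the radius shows that this also holds under $\sigma$. Let $\phi=1_{\mathcal B}/\sigma(\mathcal B)$ have components $\phi_l$. Hölder's inequality applied to $\|\phi_l\|_{L^2}^2=\langle\phi,\phi_l\rangle$, with $q=1+\max\{1,L/l\}$, gives

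$$\|\phi_l\|_{L^2}\le e^{L/q}(q-1)^l\le\big(e\max\{1,L/l\}\big)^l .$$

Put $s=jt/(100L)$. We may assume $s\ge1$. Let $\mathcal E$ be $\{\xi>t\}$ or $\{\xi<-t\}$, and suppose $\sigma(\mathcal E)\ge e^{1-s}$. Then $\chi=1_{\mathcal E}/\sigma(\mathcal E)$ obeys the same bound with $s$ in place of $L$, and

$$t\le\sum_{l\ge1}|\mu_l|\,\|\phi_l\|_{L^2}\|\chi_l\|_{L^2}.$$

Let $l_0=\lceil L+s\rceil\le3Ls$ and $\gamma=3e^2Ls/j<t/4$. For $l\le l_0$ we have $\max\{l,L\}\max\{l,s\}/l\le3Ls$, so the $l$-th term is at most $\gamma^l$. By Cauchy–Schwarz, the remaining terms sum to at most $(l_0/j)^{l_0}e^{(L+s)/2}\le\gamma$. Thus $t\le3\gamma<t$, a contradiction. $\square$

Accumulating these errors over the sample size gives the first result.

**Theorem 1.** *Let $\mathcal A$ be a cone with $L\triangleq\log(e/\pi_C(\mathcal A))\le\sqrt n/K$. For $1\le s\le\sqrt n$, with probability at least $1-Ke^{-s}$,*

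$$\left|\log\frac{\pi_S(\mathcal A)}{\pi_C(\mathcal A)}\right|\le\frac{2sL}{\sqrt n}.$$

*Proof.* Extend the sample to an infinite sequence. Let $S_j=\sum_{i\le j}z_iz_i^*$ and $P_j=\pi_{S_j}(\mathcal A)$, and let $\mathcal F_j$ be generated by $S_j,S_{j+1},\dots$. Since $S_j/j\to C\succ0$, we have $P_j\to\pi_C(\mathcal A)$ almost surely.

Given $\mathcal F_{j+1}$, the matrix $[z_1,\dots,z_{j+1}]$ is distributed as $Z^0U$, with $Z^0$ fixed and $U$ Haar. The cone $\{g:Z^0g\in\mathcal A\}$ has measure $P_{j+1}$. Its measure in the hyperplane orthogonal to the last column of $U$ is $P_j$.

For $j\ge n$, set $\xi_j=P_j/P_{j+1}-1$ if $P_{j+1}\ge e^{1-3L}$, and $\xi_j=0$ otherwise. Lemma 1 applies conditionally, with $3L$ in place of $L$. Hence

$$\eta_j=\log(1+\xi_j)\,1\{|\xi_j|\le1/2\}$$

has conditional tails at most $Ke^{-jt/(600L)}$ for all $t>0$. Since $\xi_j$ is conditionally centered, $|\xi_j|\le e^{3L}$ and $j\ge K^2L^2$,

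$$|\mathbb E[\eta_j\mid\mathcal F_{j+1}]|\le KL^2/j^2+Ke^{3L-j/(600L)}\le KL^2/j^2 .$$

For $t=\pm\sqrt n/L$ it follows that $\mathbb E[e^{t\eta_j}\mid\mathcal F_{j+1}]\le e^{Kn/j^2}$. These exponents have a bounded sum over $j\ge n$. The maximal inequality for nonnegative supermartingales gives, for every $n'>n$,

$$P\Big(\max_{n\le i<n'}\Big|\sum_{j=i}^{n'-1}\eta_j\Big|>\frac{sL}{\sqrt n}\Big)\le Ke^{-s}.$$

The probability that some $|\xi_j|$ exceeds $1/2$ is at most $K\sum_{j\ge n}e^{-j/(600L)}\le Ke^{-\sqrt n}$. Choose $n'$ so that $|\log(P_{n'}/\pi_C(\mathcal A))|\le L/\sqrt n$ except with probability $e^{-s}$.

Outside these three events, a descending induction on $i$ shows that $|\log(P_i/\pi_C(\mathcal A))|\le2sL/\sqrt n$. Indeed, this bound at $i+1$ implies $P_{i+1}\ge e^{1-3L}$, so that $\eta_i=\log(P_i/P_{i+1})$. $\square$

### 2.2. Result for the robust estimator

The matrix $\hat\Sigma$ is a weighted sum of the $z_iz_i^*$. In large dimension its normalized weights have errors of order $n^{-1/2}$ each. Together, these errors can move the law of $g$ by a total variation distance of order one. The main result states that a given cone does not see this displacement.

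**Theorem 2.** *Let $\rho$ be admissible. Let $\mathcal A$ be a cone with $\pi_C(\mathcal A)>0$, and suppose that*

$$\ell\triangleq\min\{N,\log(e/\pi_C(\mathcal A))\}\le\sqrt n/K .$$

*Then, for $0<s\le\sqrt n$,*

$$P\left(\left|\log\frac{\pi_{\hat\Sigma}(\mathcal A)}{\pi_C(\mathcal A)}\right|>\frac{s\,\ell}{\sqrt n}\right)\le Ke^{-s/K}.$$

*The constant $K$ does not depend on $N$, $n$, $C$, $\mathcal A$ or the textures.*

The cone may be random if it is independent of $Z$. Some such condition is necessary: for $N>n$, the complement of the span of the samples has $\pi_C=1$ and $\pi_{\hat\Sigma}=0$.

Now let $T$ be a real Borel statistic, invariant under nonzero complex scalings, whose level sets have Lebesgue measure zero. For $\alpha\in(0,1)$, define

$$\hat t_\alpha=\inf\{t:\pi_{\hat\Sigma}(T>t)\le\alpha\},\qquad\hat\alpha=\pi_C(T>\hat t_\alpha),\qquad\ell_\alpha=\min\{N,\log(e/\alpha)\}.$$

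Thus $\hat\alpha$ is the true false alarm probability of the threshold $\hat t_\alpha$, given the samples. Evaluating $\hat t_\alpha$ is a Gaussian integration problem, which costs computation but no further data.

**Corollary 1.** *Let $\rho$ be admissible and $\ell_\alpha\le\sqrt n/K$. Then*

$$P\big(|\log(\hat\alpha/\alpha)|>s\ell_\alpha/\sqrt n\big)\le Ke^{-s/K},\qquad0<s\le\sqrt n .$$

*If moreover $\log(e/\alpha)\le\sqrt n/K$, then $\mathbb E|\hat\alpha/\alpha-1|\le K\ell_\alpha/\sqrt n$.*

*Proof.* Put $u=s\ell_\alpha/\sqrt n$ and choose $t_\pm$ with $\pi_C(T>t_\pm)=\alpha e^{\pm u}$. If $\alpha e^u\ge1$, only $t_-$ is needed. The cones $\{T>t_\pm\}$ have $\ell\le2\ell_\alpha$. Theorem 2 with $s/3$ gives $\pi_{\hat\Sigma}(T>t_-)<\alpha<\pi_{\hat\Sigma}(T>t_+)$ with the required probability. Then $t_+\le\hat t_\alpha\le t_-$, which proves the first claim. Integrating it yields

$$\mathbb E|\hat\alpha/\alpha-1|\le K\int_0^{\ell_\alpha}e^{u-u\sqrt n/(K\ell_\alpha)}du+K\alpha^{-1}e^{-\sqrt n/K}\le K\ell_\alpha/\sqrt n .\qquad\square$$

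The inequality $t_+\le\hat t_\alpha\le t_-$ also controls power. On this event, under every alternative, the detection probability lies between those obtained by calibrating $T$ with the true $C$ at levels $\alpha e^{\pm u}$.

The proof of Theorem 2 uses four lemmas. The first two reduce the study of a random Gaussian probability to that of its mean.

**Lemma 2.** *Let $\mathcal B$ be a cone of $\mathbb C^d$ of positive measure, and let $\Lambda(\Sigma)=\log(e/\pi_\Sigma(\mathcal B))$. On $\{\Sigma\succeq\beta I\}$, $\beta>0$, and for the Frobenius norm, $\log\Lambda$ is $2/\beta$-Lipschitz and $\Lambda$ is $d/\beta$-Lipschitz.*

*Proof.* Let $w$ be standard Gaussian. The derivative of $-\Lambda$ in the Hermitian direction $\Sigma^{1/2}E\Sigma^{1/2}$ is

$$\mathbb E[w^*Ew-\operatorname{tr}E\mid\Sigma^{1/2}w\in\mathcal B].$$

If $\|E\|_F=1/2$, then $\mathbb E\exp(\pm(w^*Ew-\operatorname{tr}E))\le e$. By Jensen's inequality, the derivative is then at most $\Lambda(\Sigma)$ in modulus. This proves the first claim. The conditioning involves only $u=w/\|w\|$, so the derivative is also a conditional mean of $\operatorname{tr}E(d\,uu^*-I)$. The second claim follows from $\|d\,uu^*-I\|_F\le d$. $\square$

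**Lemma 3.** *Let $L\ge1$ and $0<v\le1/(4L)$. Let $\Lambda=L_*e^\zeta$, where $L_*>0$ is constant and $\mathbb Ee^{t\zeta}\le e^{v^2t^2}$ for all real $t$. Suppose that $|\log\mathbb Ee^{-\Lambda}+L|\le vL$. Then, for $1\le s\le v^{-2}$, we have $|\Lambda-L|\le KvL\sqrt s$ with probability at least $1-2e^{-s}$.*

*Proof.* Jensen's inequality gives $\mathbb Ee^{-\Lambda}\ge\exp(-L_*e^{v^2})$, hence $L_*\ge(1-2v)L$. With $L'=\min\{L_*,2L\}$,

$$\mathbb Ee^{-\Lambda}\le\mathbb Ee^{-L'(1+\zeta)}\le e^{-L'+4v^2L^2}.$$

Hence $L'\le(1+2v)L<2L$, so $L_*=L'$. Finally, $|\zeta|\le2v\sqrt s$ with probability at least $1-2e^{-s}$. $\square$

We next approximate the weights. **In Lemmas 4 and 5 we assume $\kappa_0\le\kappa\le1-\kappa_0$.** Represent the sample as $Z=Z^0U$, where $Z^0$ has the law of $Z$ and $U=[u_1,\dots,u_n]$ is an independent Haar matrix. We condition on $Z^0$, and hence on $S$. This conditioning removes $C$ and $N$ from the problem.

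If $\rho=0$, set $\lambda=0$. Otherwise $\kappa n<\min\{N,n\}=\operatorname{rank}S$, and we define $\lambda>0$ by $\operatorname{tr}S(S+\lambda I)^{-1}=\kappa n$. Put

$$H^0=Z^{0*}(S+\lambda I)^{-1}Z^0,\qquad H=U^*H^0U,\qquad B=\frac{\kappa I-H^0}{\kappa(1-\kappa)},\qquad\delta_i^\circ=u_i^*Bu_i .$$

Then $0\preceq H\preceq I$, $\operatorname{tr}H=\kappa n$, $\operatorname{tr}B=0$ and $\|B\|\le K$. For $\theta\in\mathbb R^n$ and $D=\operatorname{diag}(e^{\theta_i})$, let

$$h(\theta)=\operatorname{dg}\big(DZ^*(ZDZ^*+\lambda I)^{-1}Z\big).$$

If $h(\theta)=\kappa\mathbf 1$, then a multiple of $ZDZ^*+\lambda I$ solves (1). By uniqueness, $\hat\Sigma$ is then proportional to $ZDZ^*$. We will also use the identity

$$(ZDZ^*+\lambda I)^{-1}Z=(S+\lambda I)^{-1}Z\,\big(I+(D-I)H\big)^{-1}. \tag{6}$$

**Lemma 4.** *Let $n\ge K$, $1\le s\le\sqrt n$ and $\epsilon=\sqrt{s/n}$. With conditional probability at least $1-Ke^{-s}$, there exist $\delta\perp\mathbf 1$ and $b\in\mathbb R$ such that*

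$$h(\delta+b\mathbf 1)=\kappa\mathbf 1,\qquad\|\delta-\delta^\circ\|\le K\epsilon,\qquad|b|\le\|\delta\|_\infty\le1/4 .$$

*Proof.* Let $M=H-H^2\succeq0$, $m=\operatorname{dg}M$ and $G=\operatorname{diag}(H_{ii})-(|H_{ij}|^2)_{i,j}$.

*Step 1: random estimates.* With probability at least $1-Ke^{-s}$:

- (a) $\|\delta^\circ\|\le K$ and $\|\delta^\circ\|_4^2\le K\epsilon$.
- (b) $\|m-n^{-1}(\operatorname{tr}M)\mathbf 1\|\le K$ and $\|m\|\le K\epsilon\operatorname{tr}M$.
- (c) $G\delta^\circ=\kappa(1-\kappa)\delta^\circ+O(\epsilon)$.
- (d) $x^TGx\ge\frac18\kappa(1-\kappa)\|x\|^2$ for all real $x\perp\mathbf 1$.

For Hermitian $A$, the map $U\mapsto\operatorname{dg}(U^*AU)$ is $2\|A\|$-Lipschitz. By (3), its coordinates have fourth central moments at most $K\|A\|^4/n^2$. Also $\mathbb E\|m\|^2\le2(\operatorname{tr}M)^2/n$ by (5), and $\|M\|\le\operatorname{tr}M$. Applying (3) to the four norms gives (a) and (b).

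For (c), write

$$(G\delta^\circ)_i=H_{ii}(1-H_{ii})\delta_i^\circ-r_i,\qquad r_i=\sum_{j\ne i}|H_{ij}|^2\delta_j^\circ .$$

Replacing $H_{ii}$ by $\kappa$ in the first term costs at most $\|\delta^\circ\|_4^2$ in norm. Given $u_1$, the other columns form a Haar basis of $u_1^\perp$. The compression of $B$ to this space has bounded trace, so (5) gives $|\mathbb E[r_1\mid u_1]|\le K/n$. Inequality (4) with $q=2$ gives

$$\mathbb E\operatorname{Var}(r_1\mid u_1)\le\frac Kn\sum_{j\ge2}\mathbb E\big[|H_{1j}|^2(\delta_j^\circ)^2+|H_{1j}|^4\big]\le\frac K{n^2}.$$

Thus $\mathbb E\|r\|^2\le K/n$. Moreover $r=\operatorname{dg}(H'\operatorname{diag}(\delta^\circ)H')$, where $H'$ is the off-diagonal part of $H$. Each factor is bounded in spectral norm and $K$-Lipschitz in Frobenius norm. So $\|r\|$ is $K$-Lipschitz, and (3) gives (c).

For (d), let $v_i=(H^2)_{ii}-H_{ii}^2$ and $v=n^{-1}\operatorname{tr}H^2-\kappa^2\in[0,\kappa(1-\kappa)]$. Given $u_i$, the row $(H_{ij})_{j\ne i}$ equals $\sqrt{v_i}\,w$ with $w$ uniform on the sphere of $\mathbb C^{n-1}$. Hence

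$$\sum_{j\ne i}\Big||H_{ij}|^2-\frac v{n-1}\Big|\le|v_i-v|+v\sum_j\Big||w_j|^2-\frac1{n-1}\Big| .$$

The last sum is $2$-Lipschitz in $w$, and its mean is at most $2/e<3/4$ by (5). So, outside probability $Kne^{-n/K}$, we have for every $i$ that the left side is at most $\frac34\kappa(1-\kappa)$ and that $H_{ii}(1-H_{ii})\ge\frac78\kappa(1-\kappa)$. For $x\perp\mathbf 1$ we have $\sum_{i\ne j}x_ix_j\le0$. Bounding the norm of a symmetric matrix by its largest absolute row sum gives

$$\sum_{i\ne j}|H_{ij}|^2x_ix_j\le\sum_{i\ne j}\Big(|H_{ij}|^2-\frac v{n-1}\Big)x_ix_j\le\tfrac34\kappa(1-\kappa)\|x\|^2 .$$

This proves (d).

*Step 2: expansion.* Assume (a)–(d). Consider the ball $\mathcal D=\{\delta\perp\mathbf 1:\|\delta-\delta^\circ\|\le R\epsilon\}$, where $R\ge1$ will be chosen later and $n$ is so large that $R^2\epsilon\le1$. On $\mathcal D$,

$$\|\delta\|\le K,\qquad\|\delta\|_4^2\le K\epsilon,\qquad\|\delta\|_\infty\le1/4 .$$

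Here and below the constants do not depend on $R$.

If $\lambda>0$, then $\sum_ih_i(\theta)=N-\lambda\operatorname{tr}(ZDZ^*+\lambda I)^{-1}$ is strictly increasing in each $\theta_i$ and equals $\kappa n$ at $\theta=0$. So there is a unique $b=b(\delta)$ with $\sum_ih_i(\delta+b\mathbf 1)=\kappa n$. It is continuous in $\delta$, and $|b|\le\|\delta\|_\infty$. If $\lambda=0$, the sum always equals $\kappa n$ and we take $b=0$.

Put $H_b=Z^*(S+\lambda e^{-b}I)^{-1}Z$. Then

$$E\triangleq H_b-H=(e^b-1)M\big(I+(e^b-1)H\big)^{-1}$$

is semidefinite, and $\frac12|b|M\preceq|E|\preceq2|b|M$. Let $\Delta=\operatorname{diag}(\delta)$ and $Y=e^\Delta-I$. By (6) with $\lambda e^{-b}$ in place of $\lambda$, the vector $h(\delta+b\mathbf 1)$ is the diagonal of

$$H_b+(I-H_b)YH_b(I+YH_b)^{-1}=H_b+(I-H_b)\Delta H_b+X, \tag{7}$$

where

$$X=(I-H_b)\big[(Y-\Delta)H_b-YH_bYH_b(I+YH_b)^{-1}\big].$$

Hölder's inequality for Schatten norms gives $\|X\|_F\le K\|\delta\|_4^2\le K\epsilon$ and $|\operatorname{tr}X|\le K\|\delta\|^2\le K$.

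Take the trace in (7), and use $H_b-H_b^2=M+E(I-H-H_b)$. Since $\delta\perp\mathbf 1$, (b) gives

$$\operatorname{tr}|E|\le|\delta^Tm|+\|\delta\|_\infty\operatorname{tr}|E|+K\le\tfrac14\operatorname{tr}|E|+K .$$

Therefore $|b|\operatorname{tr}M\le K$. Using (b) again, together with $E^2\preceq|E|$,

$$\|\operatorname{dg}E\|\le2|b|\,\|m\|\le K\epsilon,\qquad\|\Delta E\|_F^2\le\|\delta\|_4^2\,\|\operatorname{dg}E\|\le K\epsilon^2 .$$

We may thus replace $H_b$ by $H$ in the diagonal of the right side of (7), at a cost $O(\epsilon)$. Now $\operatorname{dg}((I-H)\Delta H)=G\delta$ and $\operatorname{dg}H-\kappa\mathbf 1=-\kappa(1-\kappa)\delta^\circ$. By (c),

$$h(\delta+b\mathbf 1)-\kappa\mathbf 1=G(\delta-\delta^\circ)+O(\epsilon).$$

*Step 3: conclusion.* The left side is a continuous vector field on $\mathcal D$ with values in $\mathbf 1^\perp$. By (d), its inner product with $\delta-\delta^\circ$ is positive on the boundary of $\mathcal D$ once $R$ is a large enough constant. By Brouwer's theorem it vanishes somewhere in $\mathcal D$. $\square$

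The next lemma is the averaging step. Its difficulty is that the weights $\delta_i^\circ$ depend on the directions $u_i$ that they multiply.

**Lemma 5.** *Let $\Gamma=\sum_ie^{\delta_i^\circ}u_iu_i^*$. Let $\mathcal B$ be a cone of $\mathbb C^n$, possibly depending on $Z^0$, with $L=\log(e/\sigma(\mathcal B))\le\sqrt n/K$. For $1\le s\le\sqrt n$, with conditional probability at least $1-2e^{-s}$,*

$$\left|\log\frac{\pi_\Gamma(\mathcal B)}{\sigma(\mathcal B)}\right|\le KL\sqrt{s/n}.$$

*Proof.* We have $\Gamma\succeq I/K$, and $U\mapsto\Gamma$ is $K$-Lipschitz. By Lemma 2, inequality (3) and Lemma 3 with $v=K/\sqrt n$, it suffices to prove

$$\mathbb E\,\pi_\Gamma(\mathcal B)=\sigma(\mathcal B)\big(1+O(\sqrt{L/n})\big). \tag{8}$$

Since $\det\Gamma=1$, the direction of a $\mathcal{CN}(0,\Gamma)$ vector has density

$$f(U,g)=\Big(\sum_i|u_i^*g|^2e^{-\delta_i^\circ(U)}\Big)^{-n}$$

with respect to $\sigma$. Put $W=e^{2\sqrt n}$ and $\psi(g)=\mathbb E\min\{f(U,g),W\}$.

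*Truncation.* Outside probability $Kne^{-n/K}$ we have $\|\delta^\circ\|_\infty\le1/4$ and $\|\delta^\circ\|\le K$. Passing to directions does not increase the $\chi^2$ divergence, so in that case

$$\int f^2d\sigma\le\prod_i\big(1-(e^{\delta_i^\circ}-1)^2\big)^{-1}\le K .$$

Since $\int f\,d\sigma=1$ always, it follows that

$$\mathbb E\int(f-W)_+\,d\sigma\le K/W . \tag{9}$$

*Regularity of $\psi$.* Fix unit vectors $g,g'$. Let $V$ be a unitary matrix with $Vg=g'$ that acts as an element of $SU(2)$ on a complex plane containing both, and as the identity on its orthogonal complement. Then $\|V-I\|=\|g-g'\|$. The matrix $VU$ is Haar, and $(VU)^*g'=U^*g$. So $f(VU,g')$ differs from $f(U,g)$ only through the weights.

The Hermitian matrix $V^*BV-B$ has rank at most four and norm at most $K\|g-g'\|$. If $a_1,\dots,a_4$ are corresponding unit eigenvectors, then

$$\|\delta^\circ(VU)-\delta^\circ(U)\|\le K\|g-g'\|\sum_{k=1}^4\|U^*a_k\|_4^2 .$$

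On the cube $\|\delta\|_\infty\le\|B\|$, the gradient of $\log f$ with respect to the weights has norm at most $Kn\|U^*g\|_4^2$.

For a fixed unit vector $a$, the variable $\|U^*a\|_4$ is $1$-Lipschitz with mean at most $(2/n)^{1/4}$. By (3), the five $\ell^4$ norms above are all at most $Kn^{-1/4}$ outside probability $W^{-2}$. On this event,

$$|\log f(VU,g')-\log f(U,g)|\le K\|g-g'\| .$$

Consequently $\psi(g')\le e^{K\|g-g'\|}\psi(g)+1/W$. Integrating over $g$ shows that $\psi\le K$, and therefore

$$|\psi(g)-\psi(g')|\le K\|g-g'\|+1/W .$$

*Conclusion.* The function $\tilde\psi(g)=\inf_{g'}\{\psi(g')+K\|g-g'\|\}$ is $K$-Lipschitz and lies within $1/W$ of $\psi$. By (9), its mean is $1+O(1/W)$. By (3) and Jensen's inequality, its mean over $\mathcal B$ differs from its overall mean by at most

$$\inf_{t>0}\,(L+Kt^2/n)/t\le K\sqrt{L/n}.$$

Restoring the truncated part adds at most $K/(W\sigma(\mathcal B))\le Ke^{-\sqrt n}$ to this mean over $\mathcal B$. This proves (8). $\square$

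**Proof of Theorem 2.** Write $L=\log(e/\pi_C(\mathcal A))$. It suffices to prove that, for $1\le s\le\sqrt n/K$, the error is at most $Ks\ell/\sqrt n$ with probability at least $1-Ke^{-s}$. Rescaling $s$ then gives the statement, which is trivial for bounded $s$. Let $K_0>1/\kappa_0$ be a large constant, fixed in the second case below.

*Case $N>n/K_0$.* Here $\ell=L$ and $\kappa\ge1/K_0$, so Lemmas 4 and 5 apply with $\kappa_0$ replaced by $1/K_0$. The cone $\mathcal B=\{g:Z^0g\in\mathcal A\}$ has measure $\pi_S(\mathcal A)$. On the event of Theorem 1, which depends only on $Z^0$, we have $\log(e/\sigma(\mathcal B))\le3L$.

On the event of Lemma 4, $\hat\Sigma$ is proportional to $Z^0\Gamma'Z^{0*}$ with $\Gamma'=Ue^\Delta U^*$. Hence $\pi_{\hat\Sigma}(\mathcal A)=\pi_{\Gamma'}(\mathcal B)$, and $\|\Gamma'-\Gamma\|_F\le K\sqrt{s/n}$. Theorem 1, Lemma 5 and Lemma 2 bound, in this order, the differences between the successive logarithms of

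$$\pi_C(\mathcal A),\qquad\sigma(\mathcal B),\qquad\pi_\Gamma(\mathcal B),\qquad\pi_{\Gamma'}(\mathcal B).$$

Each difference is at most $KsL/\sqrt n$.

*Case $N\le n/K_0$.* Admissibility forces $\rho=0$. By affine equivariance we may take $C=I$, and we normalize $\operatorname{tr}\hat C=N$. We first bound $\|\hat C-I\|$. For real data a bound of this order is due to Lau and Ramachandran [24]. We include a short proof in the same spirit.

Let $y_i=z_i/\|z_i\|$ and $\epsilon=K_1\sqrt{(N+s)/n}$, with $K_1$ a large absolute constant. Choose $K_0$ so that $\epsilon\le0.01$. With probability at least $1-Ke^{-s}$, every unit vector $a$ satisfies

$$\Big|\frac1n\sum_i\big(N|y_i^*a|^2-1\big)\Big|\le\epsilon,\qquad\frac1n\sum_i\big|N|y_i^*a|^2-1\big|\le0.8 . \tag{10}$$

To see this, apply Bernstein's inequality on a $0.01$-net of size at most $201^{2N}$, using $P(N|y_i^*a|^2>t)\le e^{-t/2}$ and (5). The first bound extends from the net because it concerns a Hermitian form. Given the first bound, the second average is $2(1+\epsilon)$-Lipschitz in $a$, so it extends too.

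Put $\eta=10\epsilon$. For Hermitian $\Sigma$ with $\|\Sigma-I\|\le\eta$, the numbers $c_i=1/(y_i^*\Sigma^{-1}y_i)$ lie in $[1-\eta,1+\eta]$. By (10), the matrix $\Psi(\Sigma)=N\sum_ic_iy_iy_i^*/\sum_ic_i$ satisfies

$$\|\Psi(\Sigma)-I\|\le\frac{\epsilon+0.8\eta}{1-\eta}\le\eta .$$

Brouwer's theorem gives a fixed point. The identity $\operatorname{tr}\Sigma^{-1}\Psi(\Sigma)=N$ forces $\sum_ic_i=n$, so this fixed point is $\hat C$. Thus $\|\hat C-I\|\le10\epsilon$.

Now $\hat C$ has the law of $V\hat CV^*$, with $V$ an independent Haar matrix of size $N$. Condition on $\hat C$ with $\|\hat C-I\|\le10\epsilon$, and put $\Lambda=\log(e/\pi_{V\hat CV^*}(\mathcal A))$. By invariance, $\mathbb Ee^{-\Lambda}=e^{-L}$. The map $V\mapsto V\hat CV^*$ is $20\epsilon$-Lipschitz. The quantity $v=K\epsilon/\sqrt N$ satisfies

$$v\le K\sqrt{s/n},\qquad v^2\ell^2\le K(\ell^2+s\ell)/n\le1/16 .$$

If $\ell=L$, then Lemmas 2 and 3 and inequality (3) give $|\Lambda-L|\le Kv\ell\sqrt s$ with probability at least $1-2e^{-s}$. If $\ell=N$, the second part of Lemma 2 gives $\mathbb Ee^{t(\Lambda-\mathbb E\Lambda)}\le e^{v^2\ell^2t^2}$. Then $|\mathbb E\Lambda-L|\le v^2\ell^2$, and the same bound follows. In both cases $|\Lambda-L|\le Ks\ell/\sqrt n$. $\square$

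## 3. APPLICATION TO THE SCANNING GLRT DETECTOR

We now consider a target whose steering vector is only known to lie in a nonempty set $\mathcal P\subset\mathbb C^N\setminus\{0\}$. The received vector is

$$y=\begin{cases}x,&H_0,\\ \beta p+x\quad\text{for some }\beta\ne0,\ p\in\mathcal P,&H_1,\end{cases}$$

where $x$ follows (2). Maximizing the GLRT statistic of [25] over $p$ gives

$$T_{\mathcal P}(y)=\sup_{p\in\mathcal P}\frac{|p^*\hat C_0^{-1}y|}{\sqrt{y^*\hat C_0^{-1}y}\,\sqrt{p^*\hat C_0^{-1}p}},$$

where $\hat C_0\succ0$ is any estimate independent of $Z$ and $y$.

After whitening by $\hat C_0$, this statistic is the cosine of the distance from $y$ to $\mathcal P$ in projective space. Off the closure of $\mathcal P$, this distance has a gradient of norm one almost everywhere. Its level sets are therefore null whenever that closure is null, and Corollary 1 then applies, however complex $\mathcal P$ is.

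In particular, suppose that the total number of snapshots is proportional to $N$, as in [8], and that $\log(e/\alpha)=o(\sqrt N)$. Reserving a suitable vanishing fraction of them for calibration gives $\mathbb E|\hat\alpha/\alpha-1|\to0$, uniformly in $C$, $\mathcal P$ and the textures.

For sets of moderate complexity, no snapshot has to be reserved. Include the tested vector in the sample, $y=x_1$, and compute $\hat C$ from all $n$ vectors. Put $\hat\Omega=\hat C^{-1}-\rho\hat C^{-2}$, a matrix analogue of the variance estimate in [8, Proposition 1], and define

$$\hat T=\sqrt{(1-\rho)N}\,\sup_{p\in\mathcal P}\frac{|p^*\hat C^{-1}y|}{\sqrt{y^*\hat C^{-1}y}\,\sqrt{p^*\hat\Omega p}},\qquad T^\star=\sup_{p\in\mathcal P}\frac{|p^*w|}{\sqrt{p^*\hat\Omega p}},\quad w\sim\mathcal{CN}(0,\hat\Omega).$$

Vectors with $p^*\hat\Omega p=0$ are omitted. Let $\hat t$ be the $(1-\alpha)$-quantile of $T^\star$ given the data.

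We say that $\mathcal P$ has *complexity at most $d\ge0$* if, for every $n\times N$ matrix $F$, the orthogonal projectors onto the nonzero vectors $Fp$, $p\in\mathcal P$, admit a $1/n$-net of at most $e^d$ of them in Frobenius norm. A finite set has complexity at most $\log|\mathcal P|$.

**Theorem 3.** *Let $\rho\in[0,1)$ satisfy $\kappa_0\le\kappa\le1-\kappa_0$, and let $\mathcal P$ have complexity at most $d$. Suppose that $n\ge K$ and $q\triangleq d+\log(n/\alpha)\le n^{1/3}/K$. Then under $H_0$, for every $C\succ0$ and all textures,*

$$\left|\frac{P(\hat T>\hat t)}{\alpha}-1\right|\le\frac{Kq^{3/2}}{\sqrt n}.$$

*Proof.* Condition on $Z^0$ and put $\epsilon=\sqrt{q/n}$. All the estimates below hold outside an event of probability $Ke^{-q}\le K\alpha/n$.

*Reduction to a fixed seminorm.* Let $a_p$ be the unit vector along $Z^{0*}(S+\lambda I)^{-1}p$, and define $\nu(g)=\sup_p|a_p^*g|$ on $\mathbb C^n$. There is a set $\mathcal N$ of at most $e^d$ unit vectors such that

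$$\nu(g)\le\max_{a\in\mathcal N}|a^*g|+\|g\|/n. \tag{11}$$

By (3), $\|\delta^\circ\|_\infty\le K\epsilon$ and $\max_{j\ge2}|H_{j1}|\le K\epsilon$. Lemma 4 with $s=q$ then provides weights $\theta=\delta+b\mathbf 1$ with $\|\theta\|_\infty\le K\epsilon$. The matrix $J=(I+(D-I)H)^{-1}D^{1/2}$ thus satisfies $\|J-I\|\le K\epsilon$. Since $\hat\Omega=\hat C^{-1}\hat\Sigma\hat C^{-1}$, identity (6) gives

$$\hat T=\sqrt n\,\sup_p\frac{|a_p^*UJe_1|}{\|J^*U^*a_p\|},\qquad T^\star\overset{d}{=}\sup_p\frac{|a_p^*UJg'|}{\|J^*U^*a_p\|},$$

where $g'$ is an independent standard Gaussian vector. The denominators are $1+O(\epsilon)$.

*The statistic.* Expanding $J$ and using $\|\delta-\delta^\circ\|\le K\epsilon$, we obtain

$$UJe_1-u_1=\big(\tfrac12\theta_1-\delta_1H_{11}\big)u_1-bH^0u_1-\sum_{j\ge2}\delta_j^\circ H_{j1}u_j+O(\epsilon^2).$$

By (3), $|a^*u_1|$ and $|a^*H^0u_1|$ are at most $K\epsilon$ for all $a\in\mathcal N$.

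Let $F_a=\sum_{j\ge2}(a^*u_j)(u_j^*Bu_j)(u_j^*H^0u_1)$. Given $u_1$, its mean is $O(1/n)$ by (5). Its gradient in $(u_2,\dots,u_n)$ has norm at most $K\max_j(|\delta_j^\circ|+|a^*u_j|)$, whose $L^q$ norm is at most $K\epsilon$. By (4), $\|F_a\|_{L^q}\le K\epsilon^2$. Markov's inequality and a union bound give $|F_a|\le K\epsilon^2$ for all $a\in\mathcal N$.

By (11), $\nu(u_1)\le K\epsilon$ and $\nu(UJe_1-u_1)\le K\epsilon^2$. Write $u_1=g/\|g\|$ with $g$ standard Gaussian, so that $\|g\|=\sqrt n(1+O(\epsilon))$. We conclude that

$$|\hat T-\nu(g)|\le Kq/\sqrt n .$$

*The threshold.* Let $Q(t)=P(\nu(g)>t)$ and define $t_0$ by $Q(t_0)=\alpha$. By (11), $t_0\le K\sqrt q$. Anderson's inequality states that increasing the covariance of a centered Gaussian vector increases the tail of every seminorm. It gives $\hat t=(1+O(\epsilon))t_0$, hence $|\hat t-t_0|\le Kq/\sqrt n$. With $\eta=Kq/\sqrt n$, we have shown that

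$$Q(t_0+\eta)-K\alpha/n\le P(\hat T>\hat t\mid Z^0)\le Q(t_0-\eta)+K\alpha/n .$$

*Regularity of the tail.* The variable $\nu(g)$ is a supremum of centered real Gaussian variables of variance $1/2$. Let $Q_0$ be their common tail function. Then $Q/Q_0$ is nondecreasing, by the following known argument [26]. For finitely many distinct variables $X_i$ with correlations $r_{ij}$, and given $X_i=x$, the index $i$ is maximal when $X_j-r_{ij}X_i\le(1-r_{ij})x$ for all $j$. The left sides are independent of $X_i$, so the probability of this event is nondecreasing in $x$. The maximum therefore has a density equal to the Gaussian density times a nondecreasing function, which gives the claim. The general case follows by monotone approximation.

Hence $|\log(Q(t_0\pm\eta)/\alpha)|\le K\eta(1+t_0)\le Kq^{3/2}/\sqrt n$. Averaging over $Z^0$ concludes the proof. $\square$

For a scan over all frequencies, this yields an explicit threshold.

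**Corollary 2 (Off-grid threshold).** *Let $\mathcal P$ consist of the vectors $p(\omega)=(1,e^{i\omega},\dots,e^{i(N-1)\omega})^T$, $\omega\in[0,2\pi)$. With $\dot p=dp/d\omega$, put*

$$\hat{\mathcal L}=\int_0^{2\pi}\left(\frac{\dot p^*\hat\Omega\dot p}{p^*\hat\Omega p}-\frac{|p^*\hat\Omega\dot p|^2}{(p^*\hat\Omega p)^2}\right)^{1/2}d\omega,$$

*and let $\tilde t>0$ solve $(1+\hat{\mathcal L}\tilde t/\sqrt\pi)e^{-\tilde t^2}=\alpha$. If $\rho$ is as in Theorem 3 and $\log(nN/\alpha)\le n^{1/3}/K$, then under $H_0$,*

$$P(\hat T>\tilde t)\le\alpha\Big(1+K\frac{\log^{3/2}(nN/\alpha)}{\sqrt n}\Big).$$

*Proof.* In an orthonormal basis of the Hermitian matrices, each of the $n^2$ coordinates of the projector onto $Fp(\omega)$ lies in $[-1,1]$ and is a ratio of trigonometric polynomials of degree below $N$. It is therefore constant or takes each value at most $2N$ times, so its total variation is at most $4N$. The curve of projectors has length at most $4Nn^2$, and we may take $d=\log(5Nn^3)$.

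Almost surely $Z^*p(\omega)$ never vanishes, so $p^*\hat\Omega p>0$ along the curve. Given the data, the process $|p^*w|/\sqrt{p^*\hat\Omega p}$ has marginal density $2te^{-t^2}$. Given its value, its derivative is $\mathcal N(0,\gamma^2/2)$, where $\gamma$ is the integrand of $\hat{\mathcal L}$. By Rice's formula [27], the mean number of upcrossings of level $t$ is $\hat{\mathcal L}te^{-t^2}/\sqrt\pi$. Adding the probability $e^{-t^2}$ of starting above $t$ shows that $\tilde t\ge\hat t$. Theorem 3 concludes. $\square$

## 4. OPTIMALITY ON A SOLVABLE EXAMPLE

We finally assess the sharpness of Section 2 on a model where everything is explicit. Let $T(y)=|y(1)|^2/\|y\|^2$ and $C_\mu=\operatorname{diag}(\mu,1,\dots,1)$. For $0\le t<1$,

$$\pi_{C_\mu}(T>t)=\Big(1+\frac{t}{\mu(1-t)}\Big)^{-(N-1)}. \tag{12}$$

**Proposition 1 (Lower bound).** *Let $N\ge2$, $n\ge1$, $0<\alpha\le1/2$ and $\mu_1=e^{1/(2\sqrt n)}$. For any threshold computed from $n$ independent $\mathcal{CN}(0,C)$ samples, there is $C\in\{C_1,C_{\mu_1}\}$ under which its conditional false alarm probability $\hat\alpha$ satisfies*

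$$P\Big(|\log(\hat\alpha/\alpha)|>\frac{\ell_\alpha}{100\sqrt n}\Big)\ge\frac14 .$$

*Proof.* Suppose that a threshold $t$ has logarithmic error at most $\ell_\alpha/(100\sqrt n)$ under $C_1$. Then $(1-t)^{N-1}\le\sqrt\alpha$, so

$$(N-1)t\ge\tfrac12\min\{N-1,\tfrac12\log(1/\alpha)\}\ge\ell_\alpha/10 .$$

By (12),

$$\log\frac{\pi_{C_{\mu_1}}(T>t)}{\pi_{C_1}(T>t)}\ge(N-1)\,t\,(1-\mu_1^{-1})\ge\frac{\ell_\alpha}{40\sqrt n}.$$

So no threshold has the stated accuracy under both matrices. The Kullback–Leibler divergence between the two sample laws is $n(\mu_1-1-\log\mu_1)\le1/4$. By Pinsker's inequality their total variation distance is below $1/2$. Hence the two failure probabilities add up to at least $1/2$. $\square$

Taking $t$ with $\pi_{C_1}(T>t)=\alpha$, the same two matrices show that no estimator of $\pi_C(T>t)$ has a smaller order of relative error. The rates in Theorem 2 and Corollary 1 are therefore optimal up to constants. This lower bound concerns the false alarm probability given the samples. We do not claim optimality for its average over the samples, nor for the rate in Theorem 3, and we have not optimized the constants.

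The example also shows why the identity term must be removed. Take $\mu=2$, let $N/n$ tend to a positive limit, and fix $\alpha$ and an admissible $\rho>0$. By [7], $\|\hat C-(\beta S/n+\rho I)\|\to0$ almost surely for some constant $\beta>0$. Under $\mathcal{CN}(0,\hat C)$, the variable $NT$ is then asymptotically exponential with mean $(2\beta+\rho)/(\beta+\rho)$, whereas its true limiting mean is $2$. A threshold computed from $\hat C$ thus has limiting false alarm probability $\alpha^{(2\beta+\rho)/(2\beta+2\rho)}>\alpha$. The threshold computed from $\hat\Sigma$ has limiting false alarm probability $\alpha$.
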